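# Personalized PageRank Is a Rate-Optimal Scope for Graph Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

A decoupled Graph Neural Network (GNN) cuts out a small subgraph around each target and propagates on it for many layers. In practice the subgraph consists of the nodes of highest Personalized PageRank (PPR), a choice made on empirical grounds. We determine how many nodes are needed, and prove that this choice attains the best possible rate.

Let $h$ be a spectral filter, and let $\omega\le\pi/2$ be the half-angle of the largest complex sector on which $h$ is bounded and holomorphic. For weakly correlated features, running the filter on the top $k\cdot\deg(v)$ PPR nodes reproduces its full-graph output at $v$ with mean squared error at most $k^{-\sin\omega+o(1)}$. This holds on every graph, at every node and for every propagation range, and one subgraph serves all filters of a given range. For each individual filter, no extractor has a better worst-case exponent, even with adaptive sampling and a nonlinear readout.

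We deduce the optimal rate for Bayes prediction under Gaussian graph priors, and scope bounds for nonlinear GNNs. When the features may be arbitrarily correlated, we show that the optimal exponent is exactly $2\omega/\pi$.

## 1 Introduction

Zeng et al. [1] proposed to choose the receptive field of a GNN, its *scope*, separately from its number of layers. Their shaDow-GNN extracts a few hundred nodes per target, usually by PPR score. It matches or beats models that read orders of magnitude more nodes. Their theory describes what extra layers achieve on a given subgraph, and leaves two questions about the subgraph itself:

- *Size.* How many nodes are needed to reproduce, to a given accuracy, what a deep model computes on the whole graph?
- *Choice.* PPR is the impulse response of one particular filter. Why should it select the right nodes for other models, and could another extractor do much better?

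We answer both questions for spectral filters, the propagation operators of linear and spectral GNNs.

**Distance and size.** Classical results show that the entries of a matrix function decay with graph *distance* [2, 3]. They bound the number of hops that matter, and this number grows with the range of the filter. The ball of that radius can be exponentially large even in a cubic graph. We instead bound the *number of nodes* that matter, uniformly in the range.

**The aperture of a filter.** The answer depends on one quantity, the aperture $\omega$ of Definition 2.1. The table lists the optimal exponents: the squared error decays as the budget raised to minus the exponent.

| Filter $h(z)$ | $\omega$ | Weakly correlated features | Arbitrary features |
|---|---|---|---|
| General | $\omega$ | $\sin\omega$ | $2\omega/\pi$ |
| PPR $1/(1+z)$, heat $e^{-z}$ | $\pi/2$ | $1$ | $1$ |
| $1/(c+z^\nu)$, $c>0$, integer $\nu\ge2$ | $\pi/\nu$ | $\sin(\pi/\nu)$ | $2/\nu$ |
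| $e^{-z\cos\vartheta}\cos(z\sin\vartheta)$, $0<\vartheta<\pi/2$ | $\pi/2-\vartheta$ | $\cos\vartheta$ | $1-2\vartheta/\pi$ |
| Compactly supported cutoff | $0$ | $0$ | $0$ |

The first exponent is attained by the top-PPR subgraph, and the second by random walks.

**Why PPR is universal.** We use a negative power of the degree-normalized PPR score as a weight on the nodes. In the weighted norm, the Laplacian has its numerical range in a slightly shifted sector that does not depend on the graph. Filters holomorphic on a larger sector are therefore bounded in this norm, and put little energy on nodes of low score. Graphs of slow exponential growth show that the sector cannot be narrowed.

## 2 Preliminaries

Let $\mathcal G$ be a finite connected graph with symmetric weights $A_{uw}\ge0$ and degrees $d_u=\sum_wA_{uw}\ge1$. Self-loops are allowed. Write
$$P=D^{-1}A,\qquad \tilde A=D^{-1/2}AD^{-1/2},\qquad \mathcal L=I-\tilde A.$$
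For a node set $S$, let $\mathcal L_S$ be the principal submatrix of $\mathcal L$ on $S$. It describes the induced subgraph with the original degrees retained. Vectors on $S$ are extended by zero.

The PPR vector of a target $v$ at *range* $s>0$ is
$$\pi_v=e_v^{\mathsf T}\big(I+s(I-P)\big)^{-1}.$$
Its teleport probability is $1/(1+s)$. A *$(k,s)$-PPR scope* is any set containing $v$ and the $\lfloor kd_v\rfloor$ nodes of largest $\pi_v$, or all nodes if there are fewer.

Let $\Sigma_\theta=\{z:|\arg z|\le\theta\}\cup\{0\}$.

**Definition 2.1 (Aperture).** Let $h:[0,\infty)\to\mathbb R$ be continuous. Its aperture $\omega$ is the supremum of the angles $\theta<\pi/2$ such that $h$ extends to a bounded holomorphic function on the interior of $\Sigma_\theta$. If there is no such positive angle, $\omega=0$. We call $h$ a *filter* if it is nonzero, analytic at $0$ and vanishing at infinity, and if $zh(z)$ is bounded on $\Sigma_\theta$ for every $\theta<\omega$.

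All functions in the table are filters, provided the cutoff is constant near $0$. So is every nonzero real rational function that vanishes at infinity and has no pole on $[0,\infty)$.

At range $t>0$, the filter maps features $x$ to $y=h(t\mathcal L)x$. Large $t$ corresponds to a deep model. For example, $L$ steps of lazy propagation behave like $e^{-t\mathcal L}$ with $t=L/2$.

**Definition 2.2 (Procedure).** A *$K$-node procedure* knows the graph, the target, the model and the law of the features. It reads the features of at most $K$ nodes, adaptively and at random, and outputs any function of what it has read.

Our lower bounds hold for all procedures, so they cover learned extractors and models of any depth or width. The *exponent* of an error bound $E(k)$ is the supremum of all $\beta$ with $E(k)=O(k^{-\beta})$.

## 3 Sizing the Scope of Decoupled GNNs

We analyze the PPR extractor in Section 3.1 and show its optimality in Section 3.2. Sections 3.3 and 3.4 apply the analysis to statistical prediction and to nonlinear networks. Section 3.5 removes the assumption on feature correlations. Proofs are in Appendix A.

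### 3.1 Analysis on the PPR Extractor: Operator Perspective

**Theorem 3.1.** Let $h$ be a filter and $0<\beta<\sin\omega$. There is a constant $C=C(h,\beta)$ such that, for every graph, every node $v$, all $t>0$, $k\ge1$ and $s\ge Ct$, and every $(k,s)$-PPR scope $S$,
$$\big\|h(t\mathcal L)e_v-h(t\mathcal L_S)e_v\big\|_2^2\;\le\;C\,\frac st\,k^{-\beta}.$$

Call the features *weakly correlated* if $\mathbb E[xx^{\mathsf T}]\preceq I$. The left side above then bounds the mean squared error of the decoupled output $[h(t\mathcal L_S)x_S]_v$.

Take $s=t\log k$ with $k\ge3$. The scope no longer depends on $h$, and its error is $O(k^{-\beta})$ for every filter and every $\beta<\sin\omega$. To see this, apply the theorem with a slightly larger $\beta$ to absorb the logarithm, and use the trivial bound $4\|h\|_\infty^2$ while $\log k<C$.

The theorem rests on the following inequality. For a positive function $g$ on the nodes, write $\|y\|_g^2=\sum_ug_u^{-\beta}|y_u|^2$.

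**Proposition 3.2.** Let $0<\beta<1$, and let $g>0$ satisfy $Pg\le(1+1/s)g$. Then for every complex vector $y$,
$$\langle\mathcal Ly,\,g^{-\beta}y\rangle+\frac1{2s}\|y\|_g^2\;\in\;\Sigma_{\arcsin\beta}.$$

We use it with two weights. The degree-normalized PPR score controls the response far from the target. The same score, capped at $1/k$, controls the error that cutting the graph causes inside the scope.

### 3.2 Analysis on All Extractors: Function Approximation Perspective

**Theorem 3.3.** Let $h$ be a filter, and let the features be independent standard Gaussians. Suppose there is a constant $C$ such that, for every graph, node $v$, $t>0$ and $k\ge1$, some $kd_v$-node procedure estimates $y_v$ with mean squared error at most $Ck^{-\beta}$. Then $\beta\le\sin\omega$.

Together, Theorems 3.1 and 3.3 give our main result: **for every filter, the optimal exponent is $\sin\omega$, and the PPR extractor attains it.** In particular, scopes polynomial in the inverse error suffice if and only if $\omega>0$.

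Theorem 3.3 is an inverse theorem in the style of Bernstein's theorem on polynomial approximation. From the existence of small scopes, it constructs a holomorphic extension of $h$.

### 3.3 Analysis on Gaussian Priors: Statistical Perspective

Let a hidden signal be $x^\star\sim N(0,F(t\mathcal L))$, with a bounded spectral density $F\ge0$. The features are $x=x^\star+N(0,I)$. The Bayes estimate of $x^\star$ from the whole graph is $h(t\mathcal L)x$, where $h=F/(1+F)$.

**Corollary 3.4.** Suppose $h$ is a filter. The excess of the best $kd_v$-node risk over the full-graph Bayes risk, in the worst case over graphs, nodes and ranges, has exponent $\sin\omega$. It is attained by applying $h(t\mathcal L_S)$ on the PPR scope.

**Case study.** For the Gaussian Markov random field with precision $I+(t\mathcal L)^\nu$, $\nu$ a positive integer, we have $h(z)=1/(2+z^\nu)$. The exponent is $1$ for $\nu=1,2$ and $\sin(\pi/\nu)$ for $\nu\ge3$. Thus smoother signals can require *larger* scopes.

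For the graph Matérn prior $F(z)=a(1+z)^{-\nu}$ [4], the aperture is $\pi/2$ when $1\le\nu\le2$. When $\nu>2$, locating the poles of $h$ gives
$$\omega=\min\{\pi/2,\ \arg(a^{1/\nu}e^{i\pi/\nu}-1)\}.$$

### 3.4 Nonlinear Architectures

Let the feature matrix $X=H^{(0)}$ be Gaussian, with any mean and with the covariance of its entries at most $I$. Activations act on each node's row. Let $y_v$ be one coordinate of row $v$ of $H^{(L)}$, and let $S$ be a $(k,s)$-PPR scope.

**Theorem 3.5.**

(a) Consider a network with Lipschitz activations and layers
$$H^{(\ell)}=\sigma_\ell\Big(H^{(\ell-1)}W_{\ell,0}+\sum_{j=1}^{m}h_{\ell,j}(t\mathcal L)H^{(\ell-1)}W_{\ell,j}\Big).$$
Suppose every filter has aperture at least $\omega$, and let $0<\beta<\sin\omega$. There is a constant $C$, depending only on $\beta$ and on the filters, weights and activations, such that for $s\ge Ct$,
$$\mathbb E\,\mathrm{Var}(y_v\mid X_S)\le(Cs/t)^Lk^{-\beta}.$$

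(b) Consider layers $H^{(\ell)}=\sigma_\ell(H^{(\ell-1)}W_{\ell,0}+\tilde AH^{(\ell-1)}W_{\ell,1})$, with 1-Lipschitz activations and all weights of operator norm at most $1/2$. For each $0<\beta<1$ there are constants $C,C'$, depending only on $\beta$, such that $s=CL$ gives
$$\mathbb E\,\mathrm{Var}(y_v\mid X_S)\le C'k^{-\beta}\quad\text{at every depth }L.$$

Nonlinearity therefore does not lower the exponent. This theorem concerns the information contained in the scope. The readout it provides is $\mathbb E[y_v\mid X_S]$, which may depend on the graph outside $S$.

### 3.5 Arbitrarily Correlated Features

Now assume only that $\mathbb Ex_u^2\le1$ for all $u$. This includes every fixed feature vector with entries in $[-1,1]$. Here we use mean aggregation, $y=h(t(I-P))x$, and average the squared error over targets with weights proportional to $d_v$.

**Theorem 3.6.** For every filter, the error of the best $K$-node procedure, in the worst case over graphs, ranges and feature laws, has exponent $2\omega/\pi$. It is attained by a signed average of the features at the endpoints of $K$ random walks.

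Since $2\omega/\pi<\sin\omega$ for $0<\omega<\pi/2$, strong correlations have a polynomial cost for every filter of intermediate aperture. The theorem counts feature reads, not the steps of the walks.

### 3.6 Practical Reading

**Remark on degrees.** The factor $d_v$ in Theorem 3.1 is necessary. At the center of an unweighted star, energy $(h(0)-h(2t))^2/4$ is spread evenly over the leaves. No other degree enters the bound, so the average scope size is about $k$ times the average degree.

**Remark on normalization.** The model of [1] recomputes degrees inside the subgraph. Our guarantee is for the variant that keeps the original degrees.

**Remark on optimality.** The exponents are worst-case, and the lower bounds exclude a better power law as the budget grows. A particular graph may admit smaller scopes.

## 4 Related Work

**PPR and local computation.** PPR propagation and its top-$K$ truncation appear in [5, 6]. Local algorithms for PPR and the heat kernel [7, 8] exploit the positivity of those particular filters. Sato et al. [9] bound the cost of neighbor sampling independently of the graph, but exponentially in the depth. Baranwal et al. [10] find the best classifier of a given radius on sparse block models. Subset selection for Gaussian Markov random fields is studied in [11] as an optimization problem for a given instance.

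**Functional calculus.** The closest mathematical work concerns $L^p$ spaces. The angle $\arcsin|1-2/p|$ appears in the analyticity theorem of Liskevich and Perelmuter [12]. Carbonaro and Dragičević [13] proved a bounded functional calculus beyond this angle, improving the angle obtained from Stein's interpolation method [14]. Our two exponents correspond to these two angles.

On regular graphs, [13] already implies that the largest entries of $h(t\mathcal L)e_v$ approximate it with exponent $\sin\omega$. That support depends on the filter and is defined through its full-graph response. Theorem 3.1 shows that a single PPR ranking locates a sufficient support for all filters, and that computing on that subgraph alone achieves the rate. Its proof does not use [13].

**Proof techniques.** Conjugating by a weight to obtain decay is Agmon's method [15], and [16] develops it for M-matrices using positive solutions. That $L^p$ multipliers on spaces of exponential growth extend holomorphically goes back to Clerc and Stein [17]. The proof of Theorem 3.3 adapts that idea. Random-walk estimation of matrix functions is classical [18]. Moment matching and approximation duality give lower bounds for related spectral problems in [19, 20].

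## 5 Conclusion

The scope that a graph filter needs is governed by its aperture, independently of its propagation range. With weakly correlated features, the top-PPR subgraph attains the optimal exponent $\sin\omega$ for all filters at once. With arbitrary features, random walks attain the optimal exponent $2\omega/\pi$.

## A Proofs

Inner products are linear in the first argument.

### A.1 Proofs on the PPR Extractor

**Proof of Proposition 3.2.** Substitute $y_u=\sqrt{d_u}\,g_u^{\beta/2}f_u$. The expression becomes
$$\sum_ud_u\Big(1+\frac1{2s}\Big)|f_u|^2-\sum_{u,w}A_{uw}\Big(\frac{g_w}{g_u}\Big)^{\beta/2}f_w\bar f_u.$$
The hypothesis on $g$ gives $d_u(1+\frac1{2s})\ge\frac12\sum_wA_{uw}(1+g_w/g_u)$. So the expression equals a nonnegative real number plus $\frac12\sum_{u,w}A_{uw}E_{uw}$, where, writing $g_w/g_u=e^{2r}$,
$$E_{uw}=\cosh r\,\big(e^r|f_u|^2+e^{-r}|f_w|^2\big)-e^{\beta r}f_w\bar f_u-e^{-\beta r}f_u\bar f_w.$$
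Write $f_w\bar f_u=me^{i\vartheta}$ with $m\ge0$. By the AM–GM inequality, $E_{uw}$ equals a nonnegative real number plus $2m\zeta$, where
$$\zeta=\cosh r-\cosh(\beta r+i\vartheta).$$
The sector is a convex cone, so it suffices to show that it contains $\zeta$. By Cauchy–Schwarz,
$$\begin{aligned}\beta\,\mathrm{Re}\,\zeta-\sqrt{1-\beta^2}\,|\mathrm{Im}\,\zeta|&\ge\beta\cosh r-\sqrt{\beta^2\cosh^2\beta r+(1-\beta^2)\sinh^2\beta r}\\&=\sqrt{\beta^2+\beta^2\sinh^2r}-\sqrt{\beta^2+\sinh^2\beta r}.\end{aligned}$$
This is nonnegative, because convexity gives $|\sinh\beta r|\le\beta|\sinh r|$. ∎

**Proof of Theorem 3.1.**

*The weights.* The matrix $R=(I+s(I-P))^{-1}$ is stochastic, has positive entries, and satisfies $d_uR_{uv}=d_vR_{vu}$. Put
$$g_u=R_{uv}=d_v\pi_v(u)/d_u\in(0,1].$$
From $g+s(g-Pg)=e_v$ we get $Pg\le(1+1/s)g$.

For $u\notin S$ we have $\pi_v(u)\le1/(\lfloor kd_v\rfloor+1)$, and hence $g_u\le1/k$. So the capped weight $\tilde g=\min(g,1/k)$ equals $g$ outside $S$. It also satisfies
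$$P\tilde g\le\min(Pg,1/k)\le(1+1/s)\tilde g.$$

*The contour.* Let $\theta_0=\arcsin\beta$ and fix $\theta\in(\theta_0,\omega)$. Choose $r_0>0$ such that $h$ is holomorphic near $\Sigma_\theta\cup\{|z|\le r_0\}$, and let $\Gamma$ be the positively oriented boundary of this set. Since $h(z)=O(1/|z|)$ there,
$$h(\lambda)=\frac1{2\pi i}\int_\Gamma\frac{h(z)}{z-\lambda}\,dz\qquad(\lambda\ge0).\tag{1}$$
Let $c=\frac12\sin(\theta-\theta_0)$. Every $z\in\Gamma$ has $|z|\ge r_0$ and lies at distance at least $2c|z|$ from $\Sigma_{\theta_0}$. Consequently there is $M=M(c,r_0)$ with $(1+\lambda)/|\lambda-z|\le M$ for all $\lambda\ge0$.

Put $\tau=t/s$, and take $C$ large enough that $\tau\le\min(1,2cr_0)$. Then $z$ lies at distance at least $c|z|$ from the closed convex set $\Sigma_{\theta_0}-\tau/2$. So there is a unit complex number $\xi$ with $\mathrm{Re}\,\xi(\zeta-z)\ge c|z|$ for all $\zeta$ in that set. For both $w=g$ and $w=\tilde g$, Proposition 3.2 gives
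$$Q_w(y):=\mathrm{Re}\,\xi\big\langle(t\mathcal L-z)y,\,w^{-\beta}y\big\rangle\;\ge\;c|z|\,\|y\|_w^2.\tag{2}$$
In particular, $Q_g$ is a nonnegative Hermitian form.

*The two resolvents.* Let $\psi=(t\mathcal L-z)^{-1}e_v$ and $\psi_S=(t\mathcal L_S-z)^{-1}e_v$. For $\lambda\ge0$ we have $|t\lambda-z|^{-1}\le(M/\tau)(1+s\lambda)^{-1}$. The spectral theorem gives
$$|\psi(v)|\le\frac M\tau\big\langle(I+s\mathcal L)^{-1}e_v,e_v\big\rangle=\frac M\tau g_v.$$
The same bound holds for $\psi_S(v)$. Indeed, $\langle(I+s\mathcal L_S)^{-1}e_v,e_v\rangle$ is the maximum of $2y_v-\langle(I+s\mathcal L)y,y\rangle$ over real $y$ supported on $S$, and the unrestricted maximum is $g_v$.

The vector $(t\mathcal L-z)\psi_S$ agrees with $e_v$ on $S$, and $\psi_S$ vanishes elsewhere. Thus $Q_g(\psi_S)\le g_v^{-\beta}|\psi_S(v)|$, and likewise for $\psi$. Since $g_v\le1$,
$$Q_g(\psi)\le M/\tau,\qquad Q_g(\psi_S)\le M/\tau.\tag{3}$$

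*Their difference.* Let $\delta=\psi-\psi_S$. The vector $(t\mathcal L-z)\delta$ vanishes on $S$, and $\tilde g=g$ outside $S$. Hence $Q_{\tilde g}(\delta)=Q_g(\delta)$. Using $\tilde g^{-\beta}\ge k^\beta$, (2) and (3),
$$c|z|\,k^\beta\|\delta\|_2^2\le Q_{\tilde g}(\delta)=Q_g(\delta)\le2Q_g(\psi)+2Q_g(\psi_S)\le\frac{4M}\tau.$$
Applying (1) to both matrices yields
$$\big\|h(t\mathcal L)e_v-h(t\mathcal L_S)e_v\big\|_2\le\frac1{2\pi}\Big(\frac{4M}{c\tau k^\beta}\Big)^{1/2}\int_\Gamma\frac{|h(z)|}{|z|^{1/2}}\,|dz|.$$
The integral is finite and depends only on $h$ and $\Gamma$. ∎

### A.2 Proofs on All Extractors

Suppose $x$ is Gaussian and $y_v$ is linear in $x$. Condition on the random seed and transcript of a procedure that has read the set $T$. The resulting law of $x$ is the ordinary Gaussian conditional law given $x_T$, whose covariance depends only on $T$. So every $K$-node procedure satisfies
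$$\mathbb E(\hat y_v-y_v)^2\ge\min_{|T|\le K}\mathrm{Var}(y_v\mid x_T).\tag{4}$$
For independent standard features, this variance is the sum of the squared unread coefficients.

**Proof of Theorem 3.3.**

*The exponent is at most one.* Take $2K$ nodes with all weights, including loops, equal to $1/(2K)$. Then $y_v=h(t)x_v+(h(0)-h(t))\bar x$, where $\bar x$ is the mean feature. Choose $t$ with $h(t)\ne h(0)$. By (4), the error of a $K$-node procedure is $\Omega(1/K)$. Hence $\beta\le1$, and it suffices to treat $0<\beta<1$.

*Layered graphs.* Fix $\kappa>0$ and let $q=e^{2\kappa}$. Take layers $V_0=\{v\},V_1,\dots,V_n$ with $|V_j|=\lfloor q^j\rfloor$. Spread total weight $q^j$ evenly over $V_j\times V_{j+1}$. Add equal loops of total weight $q^n$ on $V_n$. All degrees are at least $1$, and $d_v=1$.

Let $\varepsilon_j$ be the normalized indicator of $V_j$. The span of these vectors is invariant under $\tilde A$, and for $j<n$,
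$$\tilde A\varepsilon_j=a_{j-1}\varepsilon_{j-1}+a_j\varepsilon_{j+1}.$$
Here $a_{-1}=0$, $a_0=(1+q)^{-1/2}$, and $a_j=1/(2\cosh\kappa)$ for $j\ge1$.

Let $c_j=\langle h(t\mathcal L)e_v,\varepsilon_j\rangle$. If $|V_j|\ge2$, a budget of $|V_j|/2$ leaves at least half of that layer unread. By (4), the error is then at least $c_j^2/2$. For the remaining layers, use $|c_j|\le\|h\|_\infty$. The hypothesis gives
$$|c_j|\le C_1e^{-\beta\kappa j},\tag{5}$$
with $C_1$ independent of $j$, $n$ and $t$.

Let $J$ be the infinite Jacobi matrix with zero diagonal and off-diagonal entries $a_j$. Its finite sections are compressions of the matrices $\tilde A$, so $\|J\|\le1$. Approximate $h$ uniformly by polynomials on $[0,2t]$ and let $n\to\infty$. This shows that (5) also holds for $c_j=\langle h(t(I-J))\varepsilon_0,\varepsilon_j\rangle$.

*Extension to an ellipse.* Let $p_j$ be the orthonormal polynomials of the spectral measure of $J$ at $\varepsilon_0$. In $L^2$ of that measure,
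$$h(t(1-\lambda))=\sum_jc_jp_j(\lambda).\tag{6}$$
The vector $\varepsilon_0$ is cyclic, and $J$ is a finite-rank perturbation of a constant Jacobi matrix. By Weyl's theorem, the support of the measure contains $[-1/\cosh\kappa,\,1/\cosh\kappa]$.

At $\lambda=\cosh w/\cosh\kappa$, the recurrence reads $p_{j+1}=2\cosh(w)p_j-p_{j-1}$ for $j\ge2$. Therefore $|p_j|\le C_2(j+1)e^{j|\mathrm{Re}\,w|}$ when $|\mathrm{Re}\,w|\le\kappa$.

Fix $0<\beta'<\beta$. By (5), the series (6) converges uniformly for $|\mathrm{Re}\,w|\le\beta'\kappa$, with a bound independent of $t$. By continuity, (6) holds pointwise on the interval above. So for every $t$ there is a holomorphic function on $t\Omega$, where
$$\Omega=\{1-\cosh w/\cosh\kappa:\ |\mathrm{Re}\,w|<\beta'\kappa\},$$
that agrees with $h$ on a real neighborhood of $t$. These functions are uniformly bounded.

*Extension to a sector.* It follows that $h$ is real analytic on $(0,\infty)$. Each extension therefore agrees with $h$ on all of $t\Omega\cap\mathbb R$. The sets $t\Omega$ are convex and symmetric about the real axis, so the extensions agree on overlaps.

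The set $\Omega$ is an open ellipse centered at $1$, with semi-axes $\cosh(\beta'\kappa)/\cosh\kappa<1$ and $\sinh(\beta'\kappa)/\cosh\kappa$. Its tangents through the origin make an angle $\theta$ with the real axis, where
$$\sin\theta=\frac{\sinh\beta'\kappa}{\sinh\kappa}.$$
The union of the sets $t\Omega$ is the interior of $\Sigma_\theta$, so $\omega\ge\theta$. Letting $\kappa\to0$ and $\beta'\to\beta$ gives $\sin\omega\ge\beta$. ∎

**Proof of Corollary 3.4.** The excess risk of an estimator is its mean squared distance from $[h(t\mathcal L)x]_v$. Since $\mathbb E[xx^{\mathsf T}]\preceq(1+\|F\|_\infty)I$, Theorem 3.1 gives the upper bound. For the lower bound on that distance, reveal $x^\star$ to the procedure. What remains is to estimate the filter's output on the standard Gaussian noise, and Theorem 3.3 applies. ∎

### A.3 Proof on Nonlinear Architectures

**Proof of Theorem 3.5.** By mollification we may assume that the activations are smooth. Given $X_S$, the other features are Gaussian with covariance at most $I$. The Gaussian Poincaré inequality gives
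$$\mathbb E\,\mathrm{Var}(y_v\mid X_S)\le\mathbb E\sum_{u\notin S}\|\partial y_v/\partial X_u\|^2.$$

(a) By (2), the operator $(t\mathcal L-z)^{-1}$ has norm at most $1/(c|z|)$ with respect to $\|\cdot\|_g$. By (2) and (3), $\|\psi\|_g^2\le M/(c\tau|z|)$. Integrating with (1), each filter satisfies
$$\|h(t\mathcal L)y\|_g\le C_1\|y\|_g,\qquad\|h(t\mathcal L)e_v\|_g\le C_1\tau^{-1/2}.$$
For a matrix $Y$ with rows $Y_u$, define
$$N(Y)^2=\|Y_v\|^2+\sum_{u\ne v}g_u^{-\beta}\|Y_u\|^2.$$
Splitting off row $v$ and using $g_v\le1$ shows that each filter multiplies $N$ by at most $2C_1\tau^{-1/2}$. Weights and activation Jacobians act row by row, so they multiply $N$ by constants.

Backpropagation starts from a matrix with $N=1$. Hence $N(\nabla_Xy_v)^2\le(C/\tau)^L$. Since $g_u^{-\beta}\ge k^\beta$ outside $S$, the claim follows.

(b) The chain rule gives $\|\partial y_v/\partial X_u\|\le[(\frac12I+\frac12\tilde A)^L]_{uv}$. Write $\mathrm{Poi}_\lambda$ for the Poisson mass function. Stirling's formula gives an absolute constant $C_0$ with
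$$2^{-L}\binom Lj=\frac{\mathrm{Poi}_{L/2}(j)\,\mathrm{Poi}_{L/2}(L-j)}{\mathrm{Poi}_L(L)}\le C_0\,\mathrm{Poi}_{L/2}(j).$$
So the derivative is at most $C_0[e^{-(L/2)\mathcal L}]_{uv}$. Apply Theorem 3.1 with $h(z)=e^{-z}$ and $t=L/2$, and note that $h(t\mathcal L_S)e_v$ vanishes outside $S$. ∎

### A.4 Proof on Arbitrarily Correlated Features

Consider finite real sums $p(z)=\sum_ja_je^{-r_jz}$ with $r_j>0$, and define
$$\Phi(\eta)=\inf\Big\{\|h-p\|_\infty+\eta\sum_j|a_j|\Big\},\qquad0<\eta\le1.$$
The supremum norm is taken on $[0,\infty)$. As a function of $h$, this is a norm on $C_0[0,\infty)$ lying between $\eta\|h\|_\infty$ and $\|h\|_\infty$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $[0,\infty)$ with
$$\|\mu\|\le1,\qquad\Big|\int e^{-r\lambda}d\mu(\lambda)\Big|\le\eta\ \text{ for all }r>0,\qquad\int h\,d\mu=\Phi(\eta).\tag{7}$$

**Lemma A.1.** Let $0<b<1$. If $b<2\omega/\pi$, then $\Phi(\eta)=O(\eta^b)$. Conversely, if $\Phi(\eta)=O(\eta^b)$, then $b\le2\omega/\pi$.

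**Proof.** We use the three-lines theorem in the following form. A holomorphic function bounded by $M_1$ on the right half-plane and by $M_0$ on the positive axis is bounded by $M_0^{1-2|\vartheta|/\pi}M_1^{2|\vartheta|/\pi}$ on the ray of argument $\vartheta$.

For the first claim, let $\theta_0=\pi b/2<\theta<\omega$, and take $\Gamma$ as in (1). Put $\vartheta=\pi/2-\theta_0$. By (7), the Laplace transform of $\mu$ is bounded by $\eta^b$ on the ray of argument $\vartheta$.

If $z\in\Gamma$ and $\mathrm{Im}\,z\ge0$, then $\mathrm{Re}(e^{i\vartheta}z)\le-c'|z|$ for a constant $c'>0$. For $\lambda\ge0$,
$$\frac1{\lambda-z}=e^{i\vartheta}\int_0^\infty e^{-re^{i\vartheta}(\lambda-z)}\,dr.$$
Hence $|\int(\lambda-z)^{-1}d\mu|\le\eta^b/(c'|z|)$. Conjugation gives the same bound on the lower half of $\Gamma$. Now (1) yields $\Phi(\eta)=O(\eta^b)$.

For the converse, choose sums $p_j$ within a factor two of the infimum at $\eta=2^{-j}$. The difference $p_{j+1}-p_j$ is $O(2^{-jb})$ on the positive axis and $O(2^{j(1-b)})$ on the half-plane. It is therefore $O(2^{-j(b-2\theta/\pi)})$ on $\Sigma_\theta$. For $\theta<\pi b/2$, the sums $p_j$ converge uniformly on $\Sigma_\theta$ to a bounded holomorphic extension of $h$. ∎

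**Proof of Theorem 3.6.** Write $\Phi_K=\Phi(K^{-1/2})$.

*Upper bound.* Choose $p$, with $M=\sum_j|a_j|$, such that $\|h-p\|_\infty+M/\sqrt K\le\sqrt2\,\Phi_K$. Draw $j$ with probability $|a_j|/M$. Walk from $v$ for a Poisson number of steps with mean $r_jt$, and record $M\,\mathrm{sgn}(a_j)$ times the feature at the endpoint. Output the average of $K$ independent records, or zero if $M=0$.

Given $x$, the output has mean $[p(t(I-P))x]_v$. Its expected conditional variance is at most $M^2/K$. The operator $P$ is self-adjoint for the degree weights, so the averaged squared bias is at most $\|h-p\|_\infty^2$. The error is thus at most $2\Phi_K^2$. By Lemma A.1, this is $O(K^{-b})$ for every $b<2\omega/\pi$.

*Lower bound.* The complete graph in A.2 shows that the exponent is at most one. So suppose that error $C^2K^{-b}$ is always achievable, with $0<b<1$. We will show that
$$\Phi(\eta)\le3CK^{-b/2}+39\,\eta\sqrt K\,\Phi_K\qquad\text{for all }\eta\text{ and }K.\tag{8}$$

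*Discretizing the dual measure.* Take $\mu$ from (7). Discard its mass on $(0,\epsilon)\cup(1/\epsilon,\infty)$ for a small $\epsilon$, and round the rest to a fine grid $\{j/N\}$. Rounding changes the Laplace transform uniformly little, because $|e^{-r\lambda}-e^{-r\lambda'}|\le|\log(\lambda/\lambda')|$. We obtain numbers $\mu_0,\dots,\mu_J$ with
$$\sum_j|\mu_j|\le1,\qquad\Big|\sum_j\mu_j\rho^j\Big|\le2\eta\ \text{ for }\rho\in[0,1],\qquad\sum_j\mu_jh(j/N)\ge\Phi(\eta)/2.$$

*The graph.* Take node set $\{1,\dots,m\}^n$, with $n\ge J$. Let $A=P$ be the walk that resamples a uniformly chosen coordinate, and set $t=n/N$. For $B\subseteq\{1,\dots,n\}$, consider the kernel
$$\prod_{i\in B}\frac{m\,\mathbf 1[u_i=w_i]-1}{m-1}.$$
It is positive semidefinite with unit diagonal. Its range lies in the eigenspace of $t(I-P)$ with eigenvalue $|B|/N$.

Let $Z_0,\dots,Z_J$ be independent centered Gaussian fields, where the covariance of $Z_j$ is the average of these kernels over $|B|=j$. If $u$ and $w$ agree in a fraction $\rho$ of their coordinates, this covariance is $\rho^j+O(J^2/n+1/m)$. Take $m$ and $n$ large enough that the error term is at most $\eta$.

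*The features.* Let $W$ be independent standard Gaussian noise on the nodes. Fix a node $v$ and define
$$x=\frac1{\sqrt2}\Big(\sum_j\sqrt{|\mu_j|}\,Z_j+W\Big),\qquad U=\sum_j\mathrm{sgn}(\mu_j)\sqrt{|\mu_j|}\,Z_j(v).$$
Then $\mathbb Ex_u^2\le1$, $\mathrm{Cov}(x)\succeq I/2$ and $\mathbb EU^2\le1$. Moreover,
$$|\mathbb E[Ux_u]|\le3\eta\ \text{ for all }u,\qquad\mathbb E[Uy_v]\ge\Phi(\eta)/3.$$

*Proof of (8).* The graph and the feature law are vertex-transitive. By (4), there is a set $T_1$ of at most $K$ nodes with $\mathrm{Var}(y_v\mid x_{T_1})\le C^2K^{-b}$.

Fixing a good realization of the walks in the upper bound gives a linear estimator $\hat y$ on a set $T_2$ of at most $K$ nodes. It satisfies $\mathbb E(y_v-\hat y)^2\le2\Phi_K^2$, and its coefficients have absolute sum at most $\sqrt{2K}\,\Phi_K$.

Let $T=T_1\cup T_2$ and $U'=\mathbb E[U\mid x_T]$. Since $\mathrm{Cov}(x_T)\succeq I/2$, we have $\mathbb EU'^2\le2|T|(3\eta)^2\le36K\eta^2$. Decompose
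$$\mathbb E[Uy_v]=\mathbb E\big[(U-U')(y_v-\mathbb E[y_v\mid x_T])\big]+\mathbb E[U'(y_v-\hat y)]+\mathbb E[U\hat y].$$
The three terms are at most $CK^{-b/2}$, $6\sqrt2\,\eta\sqrt K\,\Phi_K$ and $3\sqrt2\,\eta\sqrt K\,\Phi_K$, respectively. This proves (8).

*Iteration.* Choose an integer $\Lambda$ with $39\Lambda^{b-1}\le1/2$. Apply (8) with $K=\Lambda^{2i}$ and $\eta=\Lambda^{-i-1}$. The numbers $\phi_i=\Lambda^{ib}\Phi(\Lambda^{-i})$ satisfy
$$\phi_{i+1}\le3C\Lambda^b+\phi_i/2,$$
so they are bounded. Since $\Phi$ is nondecreasing, $\Phi(\eta)=O(\eta^b)$. Lemma A.1 gives $b\le2\omega/\pi$. ∎
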